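# Convergence Analysis of the Lion Optimizer with Logarithmic Dependence on Diagonal Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

We sharpen the convergence guarantee of the Lion optimizer for smooth non-convex stochastic optimization. The best known bound on the expected $l_1$-norm of the gradient after $T$ iterations is $\mathcal O((L\Delta\sigma^2/T)^{1/4})$, where $L$ is the smoothness constant, $\Delta$ the initial gap and $\sigma$ the noise level. Under Euclidean assumptions in dimension $d$, this is the rate $\mathcal O(d^{1/2}T^{-1/4})$. With no further assumption, we show that Lion with a geometric learning-rate cooldown attains the same leading term with $L$ replaced by $M\log^2(eL/M)$. Here $M\le L$ bounds the distance from the Hessian to a cone of strictly diagonally dominant matrices. Diagonally dominant curvature, however large, therefore costs only a logarithm. We obtain corresponding improvements for variance-reduced and distributed Lion. We also prove that the logarithmic dependence is lost with a constant learning rate, with non-strict dominance, or with any method that moves in the span of its gradients.

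## 1 Introduction

The Lion optimizer (Chen et al., 2023) moves each coordinate according to the sign of a momentum estimate and applies decoupled weight decay. We study it for the problem

$$\min_{x\in\mathbb R^d} f(x),$$

where $f$ is smooth, possibly non-convex, and accessed through unbiased stochastic gradients $\nabla f(x;\xi)$.

Jiang and Zhang (2025) prove that the average $l_1$-norm of the gradient along Lion's iterates is $\mathcal O(d^{1/2}T^{-1/4})$. With tuned parameters, their proof gives the leading term $d^{1/2}(L_2\Delta\sigma_2^2/T)^{1/4}$, where $L_2$ and $\sigma_2$ are the Euclidean smoothness and noise constants. Yu et al. (2026) replace these by sums of coordinate-wise constants, which removes the explicit factor $d^{1/2}$.

Both bounds grow polynomially with the curvature. For example, add to a well-behaved loss an $l_1$ penalty smoothed at scale $1/T$. The smoothness constant becomes proportional to $T$, and neither bound tends to zero.

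We show that Lion need not pay this price. A steep convex direction along a coordinate axis makes the size of a partial derivative change quickly, but its sign stays informative. This remains true for strictly diagonally dominant curvature, and in the presence of noise, momentum and non-convex coupling. If every Hessian is within spectral distance $M_2\le L_2$ of such a matrix, our leading term is

$$d^{1/2}\left(\frac{M_2\log^2(eL_2/M_2)\,\Delta\sigma_2^2}{T}\right)^{1/4}.$$

The choice $M_2=L_2$ is always allowed and gives the known rate. In the example above, the new bound is $\mathcal O(d^{1/2}T^{-1/4}\log^{1/2}T)$.

Our contributions are the following.

- For a constant learning rate, we prove a near-stationarity bound in which $L$ appears only in a logarithm. It contains Theorem 1 of Jiang and Zhang (2025) as the case $M=L$ (Theorem 1).
- With a geometric cooldown, we bound the gradient norm itself, with $M\log^2(eL/M)$ in place of $L$ (Theorem 2, the main result).
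- We carry the improvement over to the variance-reduced and distributed versions of Lion (Theorems 3 and 4).
- We give lower bounds for constant learning rates, non-strict dominance and gradient-span methods (Theorem 5).

## 2 Related work

### 2.1 Theory of the Lion optimizer

Chen et al. (2024) interpret Lion as a method for optimization over an $l_\infty$ ball, and Sfyraki and Wang (2025) relate it to stochastic Frank–Wolfe. Dong et al. (2024) obtain the rate $\mathcal O(d^{1/2}T^{-1/4})$. Jiang and Zhang (2025) remove their coerciveness assumption and analyze variance-reduced and distributed variants. Jiang et al. (2026) study distributed sign methods with compressed messages.

The closest result is that of Yu et al. (2026). For finite variance and coordinate-wise constants $l_i,\sigma_i$, their bound is $\mathcal O\big((\Delta(\sum_i l_i)(\sum_i\sigma_i)^2/T)^{1/4}\big)$. Theorem 2 improves its dependence on the curvature. They also treat heavy tails and gradient-dependent constants, which we do not.

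### 2.2 Stochastic optimization and variance reduction

SGD has the Euclidean rate $\mathcal O(T^{-1/4})$ (Ghadimi and Lan, 2013), which is optimal in high dimension (Arjevani et al., 2023). STORM (Cutkosky and Orabona, 2019) improves the exponent to $1/3$ under average smoothness. Arjevani et al. (2020) separate the smoothness of the noise from that of the objective, as we do in Assumption 4.

For weakly convex problems, Davis and Drusvyatskiy (2019) measure progress by proximity to a nearly stationary point, and Theorem 1 uses a criterion of this kind. Allen-Zhu (2018) bounds the gradient norm using recursive regularization. His leading term involves only the weak convexity constant, but another term remains polynomial in the smoothness. For convex problems, Foster et al. (2019) obtain a logarithmic dependence on the smoothness when the oracle reveals entire sample functions.

### 2.3 Sign-based methods and diagonal structure

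Bernstein et al. (2018) analyze signSGD under coordinate-wise assumptions, and Tao et al. (2026) compare it with SGD through $l_1$ lower bounds. Balles et al. (2020) observe that sign descent favors nearly diagonal Hessians, although their smoothness constant still includes the whole diagonal. Das et al. (2024) study Adam on diagonally dominant quadratics.

Signs with shrinking steps act like bisection. This idea underlies Rprop (Riedmiller and Braun, 1993) and recent work on Muon for structured deterministic problems (Ma et al., 2026). We also draw on several other known ideas:

- geometric step sizes (Goffin, 1977), and cooldown after a constant phase (Hägele et al., 2024);
- the tolerance of diagonally dominant iterations to stale information (Chazan and Miranker, 1969);
- minimization over a ball as a substitute for the Moreau envelope (Gruntkowska et al., 2025);
- the splitting of momentum into signal and noise (Cutkosky and Mehta, 2020).

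To our knowledge, a logarithmic dependence on diagonally dominant curvature has not previously been shown for Lion on stochastic non-convex problems.

## 3 Convergence analysis for the Lion optimizer

We state the assumptions, and then treat a constant learning rate, a cooldown and variance reduction in turn. All proofs are in the appendix.

### 3.1 Assumptions

Fix positive weights $\pi_1,\dots,\pi_d$ summing to one, and put $\|y\|_\pi^2=\sum_i y_i^2/\pi_i$. By Cauchy–Schwarz, $\|y\|_1\le\|y\|_\pi$. Samples are independent, and we write $\zeta(x;\xi)=\nabla f(x;\xi)-\nabla f(x)$.

**Assumption 1 (Smoothness).** $\|\nabla f(x)-\nabla f(y)\|_1\le L\|x-y\|_\infty$ for all $x,y$.

**Assumption 2 (Noise).** $\mathbb E\,\zeta(x;\xi)=0$ and $\mathbb E\|\zeta(x;\xi)\|_\pi^2\le\sigma^2$ for all $x$.

**Assumption 3 (Initial gap).** $f(x_1)-\inf f\le\Delta$, where $\Delta>0$.

The next assumption is used only for variance reduction.

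**Assumption 4 (Smooth noise).** $\mathbb E\|\zeta(x;\xi)-\zeta(y;\xi)\|_\pi^2\le K^2\|x-y\|_\infty^2$ for all $x,y$.

**Remark:** The Euclidean assumptions of Jiang and Zhang (2025) imply ours with $\pi_i=1/d$, $L=dL_2$ and $\sigma=\sqrt d\,\sigma_2$. Their average smoothness gives $K=dL_2$. Coordinate-wise assumptions give $L=\sum_i l_i$, $\sigma=\sum_i\sigma_i$ and $\pi_i=\sigma_i/\sigma$.

For $\theta\in[0,1]$, let $\mathcal D_\theta$ be the convex cone of symmetric matrices $A$ such that

$$A_{ii}\ge0,\qquad \sum_{j\ne i}|A_{ij}|\le\theta A_{ii}\qquad\text{for all } i.$$

**Definition 1.** A number $M\in(0,L]$ is a *residual constant* of $f$ if, for every pair $x,y$, there is $A\in\mathcal D_\theta$ with

$$\|\nabla f(x)-\nabla f(y)-A(x-y)\|_1\le M\|x-y\|_\infty .$$

We fix such an $M$ and write $\Lambda=\log(eL/M)\ge1$.

**Remark:** This is not an extra assumption, since $M=L$ works with $A=0$. The matrix $A$ may depend on $x,y$ and is unknown to the algorithm. Two cases give a smaller $M$.

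- Suppose $f$ is $C^2$ and every Hessian is within spectral distance $M_2\le L_2$ of $\mathcal D_\theta$. Averaging the Hessian along a segment shows that $M=dM_2$ works with $L=dL_2$.
- Suppose $f(x)=h(x)+\sum_i\psi_i(x_i)$ with convex $\psi_i$. Then $M$ need not exceed the smoothness constant of $h$ alone.

For the weight decay $\lambda\ge0$, we fix $\omega\in[0,1)$ and require

$$\lambda\Big(\|x_1\|_\infty+\sum_{j<t}\eta_j\Big)\le\omega\ \text{ at every step } t,\qquad \gamma:=\frac{1-\omega}{1+\omega}-\theta>0. \tag{1}$$

Without weight decay, every $\theta<1$ is allowed. For a constant learning rate, the conditions $\lambda\le1/(2\eta T)$ and $\|x_1\|_\infty\le\eta$ of Jiang and Zhang (2025) give $\omega=1/2$.

Condition (1) is assumed throughout Sections 3 and 4. In the lemmas and theorems, $\mathcal O(\cdot)$ hides only a factor polynomial in $1/\gamma$. In parameter choices, division by zero gives $+\infty$.

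### 3.2 Convergence rate with a constant learning rate

Algorithm 1 follows the parametrization of Jiang and Zhang (2025), with $\beta_1\in[0,1]$, $\beta_2\in(0,1]$ and $\operatorname{sign}(0)=0$.

> **Algorithm 1: Lion (v1) and Lion with variance reduction (v2)**
>
> Let $v_1=m_1$ be the mean of $B_0\ge1$ stochastic gradients at $x_1$. For $t=1,2,\dots$:
>
> 1. If $t\ge2$, draw $\xi_t$, put $g_t=\nabla f(x_t;\xi_t)$, and compute
>    - $v_t=(1-\beta_1)m_{t-1}+\beta_1g_t$;
>    - (v1) $m_t=(1-\beta_2)m_{t-1}+\beta_2g_t$;
>    - (v2) $m_t=(1-\beta_2)m_{t-1}+\beta_2g_t+(1-\beta_2)\big(g_t-\nabla f(x_{t-1};\xi_t)\big)$.
> 2. Set $x_{t+1}=x_t-\eta_t\big(\operatorname{sign}(v_t)+\lambda x_t\big)$.

Put $x_t=x_1$ for $t\le0$, and define the noise $u_t$ by

$$v_t=\sum_{k\ge0}w_k\nabla f(x_{t-k})+u_t. \tag{2}$$

In both versions $w_0=\beta_1$. For v1, $w_k=(1-\beta_1)\beta_2(1-\beta_2)^{k-1}$ when $k\ge1$. For v2, $w_1=1-\beta_1$ and the later weights vanish. The weights sum to one.

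Given a base learning rate $\eta$, define

$$H=\begin{cases}\lceil2\Lambda/\beta_2\rceil&\text{for v1 with }\beta_2<1,\\ 1&\text{otherwise,}\end{cases}\qquad q=\frac{\gamma}{16H},\qquad \rho=\frac{(1+\omega)\eta}{q}.$$

Earlier analyses bound $\|v_t-\nabla f(x_t)\|$, which brings in $L$. We instead make a one-sided comparison with the gradient at a point $z$ lying ahead of the iterate.

**Lemma 1.** *Let Assumption 1 hold. Suppose that $z\in\mathbb R^d$ and $R>0$ satisfy*

$$\|x_{t+1}-z\|_\infty\le R,\qquad \|x_{t-k}-x_{t+1}\|_\infty\le R\big((1+q)^{k+1}-1\big)\quad\text{for all }k\ge0 .$$

*Then there is a vector $r$ with $\|r\|_1\le3MR$ such that, for every coordinate $i$ and every $s\in\{-1,1\}$,*

$$s(x_{t+1,i}-z_i)\ge(\theta+\gamma/2)R\quad\Longrightarrow\quad s\,v_{t,i}\ge s\,\partial_if(z)-|r_i+u_{t,i}| .$$

Let $S_\rho(x)=\min_{\|y-x\|_\infty\le\rho}\|\nabla f(y)\|_1$, and put

$$\mu=\sigma\Big(\sqrt{\beta_2}+\frac1{\sqrt{B_0}\,\beta_2T}\Big).$$

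**Theorem 1.** *Under Assumptions 1–3, with $\beta_1\le\sqrt{\beta_2}$ and $\eta_t=\eta$, Lion (v1) satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\,S_\rho(x_t)\le\mathcal O\Big(\frac{\Delta}{\eta T}+M\eta H+\mu\Big).$$

**Remark:** Take $M=L=dL_2$, $\theta=0$, $\omega=1/2$, $B_0=1$, $\beta_2=T^{-1/2}$ and $\eta=d^{-1/2}T^{-3/4}$. Since $\|\nabla f(x)\|_1\le S_\rho(x)+L\rho$, we get $\frac1T\sum_t\mathbb E\|\nabla f(x_t)\|_1=\mathcal O((\Delta+L_2+\sigma_2)d^{1/2}T^{-1/4})$. This is Theorem 1 of Jiang and Zhang (2025).

### 3.3 Convergence rate with a cooldown

When $M\ll L$, an iterate can be close to a stationary point and still have a large gradient. A cooldown removes this gap. Put $\alpha=\gamma q/4$ and $N=\lceil2\Lambda/\alpha\rceil$. For a starting time $\tau\in\{1,\dots,T\}$, use

$$\eta_t=\begin{cases}\eta,&t<\tau,\\ \eta(1+\alpha)^{-(t-\tau+1)},&\tau\le t<\tau+N,\end{cases}$$

and return the last iterate $\hat x_\tau=x_{\tau+N}$. We require (1) for every $\tau$.

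The effect of the noise during the cooldown is measured by the seminorm

$$W_\tau(u)=\sum_{i=1}^d\ \max_{\tau\le t<\tau+N}\ \sum_{j=t}^{\tau+N-1}\alpha(1+\alpha)^{t-j-1}|u_{j,i}| .$$

**Lemma 2.** *Under Assumption 1, both versions of Lion satisfy, on every sample path,*

$$\|\nabla f(\hat x_\tau)\|_1\le S_\rho(x_\tau)+\frac{60M\rho}{\gamma^2}+\frac4\gamma W_\tau(u).$$

Combining Lemma 2 with Theorem 1 gives the main result.

**Theorem 2.** *Under Assumptions 1–3, with $\beta_1\le\sqrt{\beta_2}$, Lion (v1) satisfies*

$$\frac1T\sum_{\tau=1}^T\mathbb E\|\nabla f(\hat x_\tau)\|_1\le\mathcal O\Big(\frac{\Delta}{\eta T}+M\eta H+\sqrt\Lambda\,\mu\Big). \tag{3}$$

*In particular, let $T\ge\Lambda^2$ and choose*

$$\beta_2=\min\Big\{1,\max\Big\{\sqrt{\tfrac{M\Delta}{\sigma^2T}},\tfrac{\Lambda^2}{T}\Big\}\Big\},\qquad \eta=\sqrt{\tfrac{\beta_2\Delta}{M\Lambda T}},\qquad B_0=\lceil1/\beta_2\rceil .$$

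*Draw $\tau$ uniformly from $\{1,\dots,T\}$, independently of the samples. Then a single run uses $\mathcal O(T)$ stochastic gradients and ensures*

$$\mathbb E\|\nabla f(\hat x_\tau)\|_1\le\mathcal O\left(\Big(\frac{M\Lambda^2\Delta\sigma^2}{T}\Big)^{1/4}+\Big(\frac{M\Lambda\Delta+\Lambda^3\sigma^2}{T}\Big)^{1/2}\right).$$

**Remark:** Since $M\Lambda^2\le2L$, the leading term is never worse than the known $(L\Delta\sigma^2/T)^{1/4}$, up to a constant. In every term, $L$ enters only through $\Lambda$. The initial batch affects only lower-order terms, and (3) also holds with $B_0=1$.

**Remark:** Mini-batches remove the logarithm from the leading term. With $\beta_1=\beta_2=1$, Appendix D shows that $\mathbb E\|\nabla f(\hat x_\tau)\|_1=\mathcal O(\epsilon)$ is reached with

$$\mathcal O\Big(\frac{M\Delta\sigma^2}{\epsilon^4}+\frac{M\Delta+\Lambda^2\sigma^2}{\epsilon^2}+\Lambda\Big)$$

stochastic gradients.

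### 3.4 Lion with variance reduction

For v2 we have $H=1$, so the cooldown lasts only $\mathcal O(\Lambda)$ steps.

**Theorem 3.** *Under Assumptions 1–4, let $T\ge\Lambda^2$ and choose*

$$\eta=\min\Big\{\Big(\tfrac{\Delta^2}{K\sigma T^2}\Big)^{1/3},\Big(\tfrac{\Delta}{(M+\Lambda K)T}\Big)^{1/2}\Big\},\qquad \beta_2=\min\big\{1,\max\{K\eta/\sigma,\,1/T\}\big\},$$

*with $\beta_1\le\beta_2$ and $B_0=\lceil1/\beta_2\rceil$. For an independent uniform $\tau$, Lion (v2) uses $\mathcal O(T)$ stochastic gradients and ensures*

$$\mathbb E\|\nabla f(\hat x_\tau)\|_1\le\mathcal O\left(\Big(\frac{K\Delta\sigma}{T}\Big)^{1/3}+\Big(\frac{(M+\Lambda K)\Delta+\sigma^2}{T}\Big)^{1/2}\right).$$

**Remark:** Taking $K=M=L=dL_2$ gives the known order $d^{1/2}T^{-1/3}$. Adding a deterministic separable convex penalty increases neither $K$ nor $M$, so its curvature enters only through $\Lambda$ in a lower-order term.

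## 4 Convergence analysis for the distributed Lion optimizer

Let $f=\frac1n\sum_{j=1}^nf_j$, where node $j$ has a stochastic oracle for $f_j$ and the nodes sample independently. Each node maintains its own $v_t^j$ and $m_t^j$ as in Algorithm 1. The server broadcasts the sign of $v_t=\frac1n\sum_jv_t^j$, and all nodes take the same step.

**Theorem 4.** *Let $f$ satisfy Assumptions 1 and 3 and have residual constant $M$. Let every local oracle satisfy Assumption 2, and for v2 also Assumption 4, with common $\pi,\sigma,K$. Then Theorems 1–3 hold with $\sigma/\sqrt n$ and $K/\sqrt n$ in place of $\sigma$ and $K$. The leading terms for v1 and v2 are*

$$\Big(\frac{M\Lambda^2\Delta\sigma^2}{nT}\Big)^{1/4}\qquad\text{and}\qquad\Big(\frac{K\Delta\sigma}{nT}\Big)^{1/3}.$$

**Remark:** The linear speedup is preserved under arbitrary heterogeneity. Only the average objective needs to have a small residual constant.

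## 5 Limits of the logarithmic dependence

Consider exact gradients and a function for which every $M\in(0,L]$ is a residual constant. If $\theta<1$, we may apply (3) with $\lambda=0$, $\beta_2=1$, $M=Le^{-2T}$ and $\eta=\sqrt{\Delta/(MT)}$. The expected gradient norm is then $\mathcal O(\sqrt{L\Delta}\,e^{-T})$ after $\mathcal O(T)$ steps. The next theorem gives three settings in which only polynomial decay is possible.

**Theorem 5.** *Let $L,\Delta>0$, $T\ge1$ and $x_1=0$, and let the gradients be exact. Consider any one of the following cases:*

- *(a) $\theta=0$, and the method is Lion with a constant learning rate and $\lambda=0$;*
- *(b) $\theta=1$, and the method is Lion with arbitrary parameter schedules;*
- *(c) $\theta=0$, and the method keeps $x_{t+1}$ in the span of $\nabla f(x_1),\dots,\nabla f(x_t)$.*

*Then there is a convex $f$ in dimension at most $T+1$ that satisfies Assumptions 1 and 3, has every $M\in(0,L]$ as a residual constant, and obeys*

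$$\min_{1\le t\le T+1}\|\nabla f(x_t)\|_1\ge\frac{\sqrt{L\Delta}}{2(T+1)^2}.$$

**Remark:** Case (b) shows that the range $\theta<1$ cannot be enlarged. Case (c) includes SGD, heavy-ball momentum, Nesterov's method and normalized SGD, with any scalar step sizes.

## 6 Conclusion

The polynomial part of Lion's convergence bound depends only on the curvature that remains after a strictly diagonally dominant matrix is subtracted from the Hessian. With a cooldown, this holds for the gradient norm itself, and it extends to the variance-reduced and distributed methods. We do not improve the exponent of $T$ for fixed constants, and the bounds reduce to the known ones when $M$ is comparable to $L$. Whether the factor $\Lambda^2$ in Theorem 2 is necessary with unit batches and fixed momentum remains open.

## Appendix A. Proof of Lemma 1

We first record three facts that are used throughout. Note that $\theta+\gamma\le1$.

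**Step lengths.** Put $\nu_t=(1+\omega)\eta_t$ and $\nu=(1+\omega)\eta=q\rho$. By (1), $\lambda\eta_j\le1$ for $j<t$, so induction gives $\|x_t\|_\infty\le\|x_1\|_\infty+\sum_{j<t}\eta_j$. Hence $\lambda\|x_t\|_\infty\le\omega$ at every step. Since $(1-\omega)\eta_t=(\theta+\gamma)\nu_t$, for $s\in\{-1,1\}$ we have

$$\|x_t-x_{t+1}\|_\infty\le\nu_t,\qquad s\,v_{t,i}>0\ \Longrightarrow\ s(x_{t,i}-x_{t+1,i})\ge(\theta+\gamma)\nu_t. \tag{4}$$

**Dominance.** Suppose $\|x-z\|_\infty\le R$ and $\|y-x\|_\infty\le\gamma R/4$, so that $\|y-z\|_\infty\le(1+\gamma/4)R$. Definition 1 gives

$$\nabla f(y)=\nabla f(z)+A(y-z)+r',\qquad A\in\mathcal D_\theta,\qquad \|r'\|_1\le\tfrac54MR .$$

If $s(x_i-z_i)\ge(\theta+\gamma/2)R$, then $s(y_i-z_i)\ge(\theta+\gamma/4)R\ge\theta\|y-z\|_\infty$. In that case

$$s[A(y-z)]_i\ge A_{ii}\big(s(y_i-z_i)-\theta\|y-z\|_\infty\big)\ge0 .$$

Thus, with the same vector $r'$ for all $i$ and $s$,

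$$s(x_i-z_i)\ge(\theta+\gamma/2)R\ \Longrightarrow\ s\,\partial_if(y)\ge s\,\partial_if(z)+s\,r'_i . \tag{5}$$

**Lower model.** Matrices in $\mathcal D_\theta$ are positive semidefinite by Gershgorin's theorem. Therefore $\langle\nabla f(y)-\nabla f(z),y-z\rangle\ge-M\|y-z\|_\infty^2$ for all $y,z$. Integrating along a segment gives

$$f(y)\ge f(z)+\langle\nabla f(z),y-z\rangle-\tfrac M2\|y-z\|_\infty^2 . \tag{6}$$

We now prove the lemma. For $k\le H$, we have $q(k+1)\le\gamma/8$, so $(1+q)^{k+1}-1\le e^{\gamma/8}-1\le\gamma/4$. Apply (5) with $x=x_{t+1}$ and $y=x_{t-k}$, and call the resulting vector $r^{(k)}$. It satisfies $\|r^{(k)}\|_1\le\frac54MR$.

For $k>H$, put $r^{(k)}=\nabla f(x_{t-k})-\nabla f(z)$. Assumption 1 gives $\|r^{(k)}\|_1\le LR(1+q)^{k+1}$. These indices have nonzero weight only for v1 with $\beta_2<1$. In that case $q\le\beta_2/32$, so $(1-\beta_2)(1+q)\le1-\beta_2/2$, and

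$$\sum_{k>H}w_k\|r^{(k)}\|_1\le LR(1+q)^2\beta_2\sum_{j\ge H}(1-\beta_2/2)^j\le3LRe^{-\Lambda}=\frac3eMR .$$

Hence $r=\sum_kw_kr^{(k)}$ satisfies $\|r\|_1\le3MR$.

If $s(x_{t+1,i}-z_i)\ge(\theta+\gamma/2)R$, then $s\,\partial_if(x_{t-k})\ge s\,\partial_if(z)+s\,r_i^{(k)}$ for every $k\ge0$. Averaging with the weights $w_k$ and using (2) completes the proof. ∎

## Appendix B. Proof of Theorem 1

We first prove, for both versions and on every sample path, that

$$\frac1T\sum_{t=1}^TS_\rho(x_t)\le\mathcal O\Big(\frac{\Delta}{\eta T}+M\eta H+\frac1T\sum_{t=1}^T\|u_t\|_1\Big). \tag{7}$$

Let $z_b$ minimize $f$ over the box $\{y:\|y-x_b\|_\infty\le\rho\}$. Put $G_b=\nabla f(z_b)$ and $\phi_b=f(z_b)-\inf f\ge0$. Then $S_\rho(x_b)\le\|G_b\|_1$, and optimality on the box gives

$$G_{b,i}\ne0\ \Longrightarrow\ x_{b,i}-z_{b,i}=\rho\operatorname{sign}(G_{b,i}). \tag{8}$$

In particular, $\langle G_b,x_b-z_b\rangle=\rho\|G_b\|_1$. We also use $H\nu=\gamma\rho/16$.

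**Indices $b\le\min\{H,T\}$.** Here $\|x_1-x_b\|_\infty\le\rho/16$. So $x_1$ lies in the box, and $\phi_b\le\Delta$. By (6) and (8),

$$\Delta\ge f(x_1)-f(z_b)\ge\tfrac\rho2\|G_b\|_1-2M\rho^2 .$$

Since $2H/\rho\le1/\nu$, these indices contribute at most $\Delta/\nu+4TM\rho$ to $\sum_b\|G_b\|_1$.

**Indices $H<b\le T$.** Fix $t$ with $b-H\le t<b$, and apply Lemma 1 with $z=z_b$ and $R=(1+\gamma/16)\rho$. Its hypotheses hold because $\|x_{t+1}-x_b\|_\infty\le H\nu$ and $\|x_{t-k}-x_{t+1}\|_\infty\le(k+1)q\rho$.

If $G_{b,i}\ne0$ and $s=\operatorname{sign}(G_{b,i})$, then (8) gives

$$s(x_{t+1,i}-z_{b,i})\ge(1-\gamma/16)\rho\ge(1-\gamma/8)R\ge(\theta+\gamma/2)R .$$

Hence $s\,v_{t,i}\ge|G_{b,i}|-|e_i|$, where $e=r+u_t$ and $\|e\|_1\le4M\rho+\|u_t\|_1$.

If $|G_{b,i}|>|e_i|$, then (4) gives $G_{b,i}(x_{t,i}-x_{t+1,i})\ge\gamma\nu|G_{b,i}|$. Otherwise this product is at least $-\nu|G_{b,i}|\ge\gamma\nu|G_{b,i}|-2\nu|e_i|$. Summing over $i$ and $t$,

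$$\langle G_b,x_{b-H}-x_b\rangle\ge\gamma H\nu\|G_b\|_1-8H\nu M\rho-2\nu\sum_{t=b-H}^{b-1}\|u_t\|_1 . \tag{9}$$

Next, (8) and $\|z_{b-H}-x_{b-H}\|_\infty\le\rho$ imply $\langle G_b,z_{b-H}-z_b\rangle\ge\langle G_b,x_{b-H}-x_b\rangle$. Since $\|z_{b-H}-z_b\|_\infty\le3\rho$, inequality (6) yields

$$\phi_{b-H}-\phi_b\ge\langle G_b,x_{b-H}-x_b\rangle-5M\rho^2 . \tag{10}$$

The left sides of (10) sum to at most $H\Delta$, because $\phi_b\ge0$ for all $b$ and $\phi_b\le\Delta$ for $b\le H$. Combine (9) and (10), sum over $b$, and divide by $H\nu$:

$$\gamma\sum_{H<b\le T}\|G_b\|_1\le\frac\Delta\nu+\frac{88}\gamma TM\rho+2\sum_{t=1}^T\|u_t\|_1 .$$

Since $\nu\ge\eta$ and $\rho=\mathcal O(\eta H)$, this proves (7).

**The noise of v1.** Let $\zeta_1=v_1-\nabla f(x_1)$ and $\zeta_t=\zeta(x_t;\xi_t)$ for $t\ge2$. Then $u_1=\zeta_1$, and for $t\ge2$,

$$u_t=\beta_1\zeta_t+(1-\beta_1)\Big[(1-\beta_2)^{t-2}\zeta_1+\beta_2\sum_{j=2}^{t-1}(1-\beta_2)^{t-1-j}\zeta_j\Big].$$

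Martingale differences are orthogonal for the inner product that defines $\|\cdot\|_\pi$. Using $\beta_1^2\le\beta_2$, for any deterministic learning-rate schedule we get

$$\big(\mathbb E\|u_t\|_\pi^2\big)^{1/2}\le\mu_t:=\sigma\sqrt{2\beta_2}+\frac{\sigma(1-\beta_2)^{\max\{t-2,0\}}}{\sqrt{B_0}} . \tag{11}$$

The sequence $\mu_t$ is non-increasing, and $\frac1T\sum_{t\le T}\mu_t\le2\mu$. Taking expectations in (7) proves the theorem. ∎

## Appendix C. Proof of Lemma 2

Put $b=\tau+N$, and define $R_t=(\nu/\alpha)(1+\alpha)^{-(t-\tau)}$ for $\tau\le t\le b$. Then

$$R_t-R_{t+1}=\alpha R_{t+1}=\nu_t,\qquad \rho=\gamma R_\tau/4,\qquad LR_b\le LR_\tau e^{-\Lambda}\le MR_\tau ,$$

where the last bound uses $\log(1+\alpha)\ge\alpha/2$.

Choose $s\in\{-1,1\}^d$ with $\langle s,\nabla f(x_b)\rangle=\|\nabla f(x_b)\|_1$. Set $z=x_b-R_bs$ and $c_i=s_i\partial_if(z)$. The point $z$ depends on the whole run, which is harmless because the argument is pathwise. By Assumption 1,

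$$\|\nabla f(x_b)\|_1\le\sum_ic_i+MR_\tau . \tag{12}$$

By (4), $\|x_t-z\|_\infty\le R_t$ for $\tau\le t\le b$. Moreover, $\nu_j\le\nu_t(1+\alpha)^{t-j}$ for $1\le j\le t$. So for $\tau\le t<b$ and $k\ge0$,

$$\|x_{t-k}-x_{t+1}\|_\infty\le R_{t+1}\big((1+\alpha)^{k+1}-1\big).$$

Since $\alpha\le q$, Lemma 1 applies at each such $t$ with $R=R_{t+1}$. Let $r_t$ be the resulting vector, put $e_t=r_t+u_t$, and define

$$E_i=\frac4\gamma\max_{\tau\le t<b}\frac1{R_t}\sum_{j=t}^{b-1}\nu_j|e_{j,i}| .$$

**Claim.** If $c_i>E_i$, then $s_i(x_{t,i}-z_i)\ge(\theta+\gamma/2)R_t$ for all $\tau\le t\le b$.

We use backward induction. At $t=b$ the left side equals $R_b$, so the claim holds. Suppose it holds at $t+1,\dots,b$. For $t\le j<b$, Lemma 1 then gives $s_iv_{j,i}\ge c_i-|e_{j,i}|$.

By (4), the displacement $s_i(x_{j,i}-x_{j+1,i})$ is at least $(\theta+\gamma)\nu_j$ when $|e_{j,i}|<c_i$, and at least $-\nu_j$ otherwise. In both cases it is at least $(\theta+\gamma-2|e_{j,i}|/c_i)\nu_j$. Summing over $j$,

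$$s_i(x_{t,i}-z_i)\ge R_b+(\theta+\gamma)(R_t-R_b)-\frac{\gamma E_i}{2c_i}R_t\ge(\theta+\gamma/2)R_t .$$

This proves the claim.

Let $y$ attain the minimum in $S_\rho(x_\tau)$, so that $\|y-x_\tau\|_\infty\le\gamma R_\tau/4$. Apply (5) with $x=x_\tau$ and $R=R_\tau$. By the claim, $c_i>E_i$ implies $c_i\le|\partial_if(y)|+|r_i'|$. Consequently,

$$\sum_ic_i\le S_\rho(x_\tau)+2MR_\tau+\sum_iE_i . \tag{13}$$

Finally, $\nu_j/R_t=\alpha(1+\alpha)^{t-j-1}\le\alpha$ for $j\ge t$, and

$$\alpha\sum_{j=\tau}^{b-1}\|r_j\|_1\le3M\sum_{j=\tau}^{b-1}\alpha R_{j+1}\le3MR_\tau .$$

Hence $\sum_iE_i\le\frac4\gamma\big(3MR_\tau+W_\tau(u)\big)$. Substituting this into (12) and (13), and using $R_\tau=4\rho/\gamma$, proves the lemma. ∎

## Appendix D. Proof of Theorem 2

The weights in each inner sum of $W_\tau$ are at most $\alpha$ and add up to at most one. Applying Cauchy–Schwarz first over time and then over coordinates gives

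$$W_\tau(u)\le\sum_i\Big(\alpha\sum_{j=\tau}^{\tau+N-1}u_{j,i}^2\Big)^{1/2}\le\Big(\alpha\sum_{j=\tau}^{\tau+N-1}\|u_j\|_\pi^2\Big)^{1/2}.$$

Since $\alpha N\le3\Lambda$, every random sequence $u$ satisfies

$$\mathbb E\,W_\tau(u)\le\sqrt{3\Lambda}\max_{\tau\le j<\tau+N}\big(\mathbb E\|u_j\|_\pi^2\big)^{1/2}. \tag{14}$$

By (11), the right side is at most $\sqrt{3\Lambda}\,\mu_\tau$. For each $\tau$, the iterate $x_\tau$ coincides with that of the constant-rate run. Averaging Lemma 2 over $\tau$ and applying Theorem 1 proves (3).

For the stated parameters, $H\le3\Lambda/\beta_2$, so

$$\frac\Delta{\eta T}+M\eta H\le4\sqrt{\frac{M\Lambda\Delta}{\beta_2T}}\le4\Big(\frac{M\Lambda^2\Delta\sigma^2}{T}\Big)^{1/4}+4\sqrt{\frac{M\Lambda\Delta}T}.$$

Since $B_0\beta_2\ge1$ and $\beta_2T\ge\Lambda^2\ge1$, we have $\mu\le2\sigma\sqrt{\beta_2}$. Therefore

$$\sqrt\Lambda\,\mu\le2\Big(\frac{M\Lambda^2\Delta\sigma^2}{T}\Big)^{1/4}+2\sqrt{\frac{\Lambda^3\sigma^2}T}.$$

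The run uses at most $B_0+T+N=\mathcal O(T+\Lambda^2/\beta_2)=\mathcal O(T)$ stochastic gradients. ∎

For the mini-batch remark, take $\beta_1=\beta_2=1$, so that $H=1$ and $u_t$ is the noise of the current batch. Set $\eta=\epsilon/M$ and $T=\lceil M\Delta/\epsilon^2\rceil$. Use batches of size $1+\lceil\sigma^2/\epsilon^2\rceil$ before $\tau$, and of size $1+\lceil\Lambda\sigma^2/\epsilon^2\rceil$ during the $N=\mathcal O(\Lambda)$ cooldown steps. Then (7), (14) and Lemma 2 give an expected gradient norm of $\mathcal O(\epsilon)$. Adding up the batch sizes gives the stated count.

## Appendix E. Proof of Theorem 3

Let $\delta_t=m_t-\nabla f(x_t)$. For $t\ge2$, the update of v2 gives $\delta_t=(1-\beta_2)\delta_{t-1}+\chi_t$, where

$$\chi_t=\beta_2\zeta(x_t;\xi_t)+(1-\beta_2)\big(\zeta(x_t;\xi_t)-\zeta(x_{t-1};\xi_t)\big).$$

The $\chi_t$ are martingale differences. Every step has $l_\infty$-length at most $2\eta$, so

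$$\mathbb E\|\chi_t\|_\pi^2\le V:=2\beta_2^2\sigma^2+8K^2\eta^2 .$$

Since $\mathbb E\|\delta_1\|_\pi^2\le\beta_2\sigma^2$, induction gives $\mathbb E\|\delta_t\|_\pi^2\le V/\beta_2$ for all $t$.

In (2), $u_1=\delta_1$ and $u_t=(1-\beta_1)\delta_{t-1}+\beta_1\zeta(x_t;\xi_t)$ for $t\ge2$. As $\beta_1\le\beta_2$, it follows that $\mathbb E\|u_t\|_\pi^2\le2V/\beta_2$.

Fix $\tau$ and put $\tau'=\max\{\tau-1,1\}$. For $\tau\le j<\tau+N$, unrolling the recursion gives $u_j=a_j\delta_{\tau'}+u_j'$ with $a_j\in[0,1]$. Here $u_j'$ is a sum of at most $N+1$ orthogonal terms, each with second moment at most $V$. By the triangle inequality for $W_\tau$, inequality (14) and $N=\mathcal O(\Lambda)$,

$$\mathbb E\,W_\tau(u)\le\mathbb E\|\delta_{\tau'}\|_1+\mathbb E\,W_\tau(u')\le\sqrt{V/\beta_2}+\mathcal O(\Lambda\sqrt V).$$

The choice of $\beta_2$ ensures

$$\sqrt{V/\beta_2}=\mathcal O\big(\sqrt{K\eta\sigma}+K\eta+\sigma/\sqrt T\big),\qquad \sqrt V=\mathcal O(K\eta+\sigma/T).$$

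Combining these bounds with (7) and Lemma 2, and using $H=1$ and $\Lambda\le\sqrt T$, we obtain

$$\mathbb E\|\nabla f(\hat x_\tau)\|_1\le\mathcal O\Big(\frac\Delta{\eta T}+(M+\Lambda K)\eta+\sqrt{K\eta\sigma}+\frac\sigma{\sqrt T}\Big).$$

Substituting $\eta$ proves the rate. The run uses at most $B_0+2(T+N)=\mathcal O(T)$ stochastic gradients. ∎

## Appendix F. Proof of Theorem 4

The recursions for $v_t^j$ and $m_t^j$ are linear. Their averages therefore follow Algorithm 1 for $f$ with the oracle $\frac1n\sum_j\nabla f_j(x;\xi^j)$.

The local noises are independent and centered. So are their differences between two fixed points. Hence the averaged oracle satisfies Assumptions 2 and 4 with constants $\sigma/\sqrt n$ and $K/\sqrt n$, and Theorems 1–3 apply. ∎

## Appendix G. Proof of Theorem 5

**Case (a).** Let $d=1$ and $\epsilon=\sqrt{L\Delta/(4T)}$. Define $f$ by letting $f'(x)$ be $L(x-c)$ clipped to $[-\epsilon,\epsilon]$, where

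$$c=\begin{cases}\epsilon/L&\text{if }\eta\ge2\epsilon/L,\\ (2T+1)\epsilon/L&\text{otherwise.}\end{cases}$$

This function is convex and $L$-smooth, and $f(0)-\inf f\le\epsilon c\le\Delta$. Its derivative is non-decreasing, so every $M\in(0,L]$ is a residual constant.

The iterates $x_1,\dots,x_{T+1}$ lie in $\eta\mathbb Z\cap[-\eta T,\eta T]$. For either choice of $c$, they are at distance at least $\epsilon/L$ from $c$. Thus $|f'(x_t)|=\epsilon$ throughout.

**Case (b).** We use a chain quadratic in the style of Nesterov (2004). Let $d=T+1$, $a=L/(4d)$ and $c=\sqrt{2\Delta/a}$. For $y\in\mathbb R^d$, with the convention $y_0=c$, put

$$F(y)=\frac a2\sum_{i=1}^d(y_{i-1}-y_i)^2 .$$

The Hessian lies in $\mathcal D_1$, and the absolute values of its entries sum to at most $4ad=L$. Also $F(0)-\inf F=\Delta$.

Write $p_i=a(y_{i-1}-y_i)$ for $i\le d$ and $p_{d+1}=0$, so that $\partial_iF(y)=p_{i+1}-p_i$. If $y_d=0$, then $\sum_ip_i=ac$, and therefore

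$$\|\nabla F(y)\|_1\ge\max_i|p_i|\ge\frac{ac}d=\frac{\sqrt{L\Delta/2}}{d^{3/2}} . \tag{15}$$

If $y$ is supported on the first $k$ coordinates, then $\nabla F(y)$ is supported on the first $k+1$. Linear combinations, signs and weight decay do not enlarge supports. So the last coordinate of each of $x_1,\dots,x_{T+1}$ is zero, and (15) applies with $f=F$.

**Case (c).** Choose an orthogonal matrix $Q$ such that $f(x)=F(Qx)$ has a diagonal Hessian. This Hessian lies in $\mathcal D_0$ and has trace at most $2ad\le L$, so Assumption 1 holds. The initial gap is still $\Delta$.

The point $Qx_{t+1}$ lies in the span of $\nabla F(Qx_1),\dots,\nabla F(Qx_t)$. As in case (b), the last coordinate of $Qx_t$ vanishes for $t\le T+1$. By (15),

$$\|\nabla f(x_t)\|_1\ge\|\nabla F(Qx_t)\|_2\ge\frac{\|\nabla F(Qx_t)\|_1}{\sqrt d}\ge\frac{\sqrt{L\Delta/2}}{d^2},$$

which completes the proof. ∎
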